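# How Much Dependence Can a Learned Index Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear learned index with error $\varepsilon$ needs only $O(n/\varepsilon^2)$ segments when the gaps between its $n$ keys are independent and identically distributed with finite variance. Ferragina, Lillo and Vinciguerra, who obtained this bound, expected it to extend to dependent gaps that obey the Central Limit Theorem. We determine how far it extends for bounded stationary gaps with strong mixing coefficients $\alpha(k)$.

If $\alpha(k)=o(1/k)$ and the long-run variance exists and is positive, the quadratic law holds with an exact constant. If $\alpha(k)\le k^{-a}$ with $0<a<1$, the worst case is $\Theta(n/\varepsilon^{1+a})$ segments, even under the Central Limit Theorem. Assuming Donsker's invariance principle raises the optimal exponent only to $(1+3a)/(1+a)$. For uncorrelated gaps with $\alpha(k)\le h(k)/k$ and regular $h$, the loss over the quadratic law is $O(\log^2 h(\varepsilon))$, and this is attained for infinitely many $\varepsilon$. Our examples use two gap values, and their lower bounds also apply to the size in bits of any model with error $\varepsilon$. Finally, we show that the mean exit time formula has a different threshold, namely the summability of $\alpha(k)$.

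## 1. Introduction

A learned index stores a model that predicts the rank of a key in a sorted array, and it repairs the prediction by a local search (Kraska et al., 2018). In the PGM-index (Ferragina & Vinciguerra, 2020), the model is a piecewise linear function with maximum error $\varepsilon$ and the fewest possible segments. About $n/2\varepsilon$ segments always suffice, which matches a B⁺-tree with pages of $\Theta(\varepsilon)$ keys.

Ferragina et al. (2020) explained why far fewer are needed on random data. If the gaps between keys are independent and identically distributed (iid), with mean $\mu$ and variance $\sigma^2$, then a segment of slope $1/\mu$ covers about $\mu^2\varepsilon^2/\sigma^2$ keys on average. A renewal argument then gives $O(n/\varepsilon^2)$ segments.

Their motivating data are time series, whose gaps are seldom independent. They argued that their theorems should extend to weakly stationary or strongly mixing gaps, because the Central Limit Theorem (CLT) does, and they left this as their final open question. The journal version (Ferragina et al., 2021) conjectures that, under weak correlation, the formula for the mean exit time remains valid with $\sigma^2$ replaced by the long-run variance.

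**State of the art.** The sharpest analyses that we know of assume independence. For iid gaps with a finite third moment, Chen & Zhang (2026) prove that an optimal segment covers asymptotically $\kappa\mu^2\varepsilon^2/\sigma^2$ keys, where $\kappa\approx3.54$ is a Brownian constant (see also Chen, 2026). Qin et al. (2025) study iid keys. Lower bounds are known for worst-case key sets (Zeighami & Shahabi, 2024) and for piecewise models of a given key distribution (Croquevielle et al., 2026), but they do not address mixing gaps.

The limit theory of mixing sequences is much older. For bounded variables, summable mixing coefficients imply the CLT (Ibragimov, 1962), and such conditions are essentially optimal (Doukhan et al., 1994). Merlevède & Peligrad (2000) prove an invariance principle at the rate $o(1/k)$. Pairwise independence does not imply the CLT (Janson, 1988; Bradley, 1989). It allows a $\pm1$ walk to stay bounded (Benjamini et al., 2006), or to reach height of order $\sqrt n\log n$ in $n$ steps (Narayanan, 2018). Giraudo & Volný (2014) give a mixing process that satisfies the CLT but not the invariance principle.

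These results describe a typical stretch of the walk. The size of an index is an average over all stretches, and rare ones can dominate it.

**Our contribution.** We answer the question of Ferragina et al. for bounded stationary gaps. The table gives the number of segments per key. Here $0<a<1$, and $h$ satisfies the regularity conditions of Theorem 4.

| Mixing rate $\alpha(k)$ | Further assumption | Segments per key | Theorem |
|---|---|---|---|
| $o(1/k)$ | long-run variance $\sigma_\infty^2>0$ | $(1+o(1))\,\sigma_\infty^2/(\kappa\mu^2\varepsilon^2)$ | 1 |
| $\le k^{-a}$ | none, or the CLT | $\Theta(\varepsilon^{-1-a})$ in the worst case | 2 |
| $\le k^{-a}$ | invariance principle | $o(\varepsilon^{-(1+3a)/(1+a)})$, and no better | 3 |
| $\le h(k)/k$ | variance of $k$-gap sums is $O(k)$ | $O(\varepsilon^{-2}\log^2h(\varepsilon))$, attained for infinitely many $\varepsilon$ | 4 |

Thus the CLT does not improve the worst case at all. The invariance principle improves it, but does not restore the exponent 2. Even pairwise independence leaves an unbounded loss once $h$ is unbounded. The lower bounds hold for arbitrary models, so replacing segments by neural networks does not avoid them.

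We also settle the conjecture on the mean exit time for bounded gaps with positive long-run variance (Theorem 5). It holds when $\sum_k\alpha(k)<\infty$. It fails at every non-summable rate $g(k)/k$ with $g$ nonincreasing, even for pairwise independent gaps.

The proofs use several classical devices: blocking and quantile coupling (Rio, 2017), counting martingale jumps (Lépingle, 1976), dyadic chaining (Rademacher, 1922; Menchoff, 1923), and hard-core thinning (Matérn, 1960). Adding a rare perturbation that the CLT cannot see is also the idea of Giraudo & Volný. The kernel $1/t$ in Theorem 4 goes back to Menchoff and is used by Narayanan.

## 2. Preliminaries

Throughout, $(G_i)_{i\in\mathbb Z}$ is a strictly stationary sequence of positive, bounded gaps with mean $\mu$. The keys are $X_0=0$ and $X_i=G_1+\dots+G_i$, and we put $Z_i=X_i/\mu-i$. The error $\varepsilon$ is a positive integer. The strong mixing coefficients are

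$$\alpha(k)=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)| : A\in\sigma(G_i,\,i\le0),\ B\in\sigma(G_i,\,i\ge k)\}.$$

The process satisfies the *CLT* if $Z_n/\sqrt n$ converges in law to a nondegenerate centred normal. It satisfies the *invariance principle* if $t\mapsto Z_{\lfloor tn\rfloor}/\sqrt n$ converges in law to a positive multiple of Brownian motion. The *exit time* studied by Ferragina et al. is $i^*=\min\{i:|Z_i|>\varepsilon\}$.

An interval $[p,r]$ of indices is *linear* if some line is within vertical distance $\varepsilon$ of all points $(X_i,i)$ with $p\le i\le r$. This is the case if $r-p\le2\varepsilon$, or if $Z$ oscillates by at most $2\varepsilon$ on the interval.

By Helly's theorem, the least error of a line is half the largest distance of a point from a chord that spans it. The same is true for continuous functions. Hence an interval is nonlinear exactly when it contains indices $p<q<r$ with

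$$\frac{\mu(r-p)}{X_r-X_p}\,\Bigl|Z_q-Z_p-\frac{q-p}{r-p}(Z_r-Z_p)\Bigr|>2\varepsilon. \tag{1}$$

Let $s_n$ be the least number of linear intervals that partition $[0,n]$. This is the number of segments computed by the algorithm of O'Rourke (1981).

The number $N_n=s_n-1$ equals the largest number of nonlinear intervals that pairwise share at most an endpoint. Indeed, each such interval contains a cut of the partition, and the greedy partition exhibits $s_n-1$ of them. Since $s_n$ is subadditive and $N_n$ is superadditive, the *segment density* $\rho(\varepsilon)=\lim_n\mathbb E[s_n]/n$ exists, and for every $n$

$$\frac{\mathbb E[N_n]}n\le\rho(\varepsilon)\le\frac{\mathbb E[N_n]+1}n. \tag{2}$$

If $\alpha(k)\to0$, the process is ergodic, and Kingman's theorem gives $s_n/n\to\rho(\varepsilon)$ almost surely.

A process is *binary* if each gap is uniform on $\{1,3\}$. Let $\mathit{rank}(x)$ be the number of keys among $X_0,\dots,X_n$ that are smaller than $x$. A binary process is *$(\varepsilon,\lambda)$-hard* if both of the following hold.

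- $\rho(\varepsilon)\ge\lambda$.
- For any fixed families $\mathcal F_n$ of at most $2^{\lambda n}$ functions, the probability that some $f\in\mathcal F_n$ satisfies $|f(x)-\mathit{rank}(x)|\le\varepsilon$ at all integers $x$ tends to zero as $n\to\infty$.

The second condition says that no model described by $\lambda n$ bits achieves error $\varepsilon$, however it is trained or evaluated.

Finally, let $\kappa$ be the mean of the largest $t$ such that a standard Brownian motion is within distance 1 of some affine function on $[0,t]$. It is known that $\kappa=40\zeta(3)/\pi^2-4/3$ (Chen & Zhang, 2026, Theorem 3.1).

## 3. Main Results

We begin with the range in which the quadratic law is exact.

**Theorem 1.** *If $\alpha(k)=o(1/k)$ and $\mathrm{Var}[X_k]/k\to\sigma_\infty^2\in(0,\infty)$, then*

$$\lim_{\varepsilon\to\infty}\varepsilon^2\rho(\varepsilon)=\frac{\sigma_\infty^2}{\kappa\mu^2}.$$

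At polynomially slower rates, the exponent drops.

**Theorem 2.** *Let $0<a<1$.*

*(i) If $\alpha(k)=O(k^{-a})$, then $\rho(\varepsilon)=O(\varepsilon^{-1-a})$.*

*(ii) There are $c>0$ and a binary process with $\alpha(k)\le k^{-a}$ that satisfies the CLT and is $(\varepsilon,c\,\varepsilon^{-1-a})$-hard for every $\varepsilon$.*

The invariance principle is what the mean exit time argument really uses. It leads to a different exponent, strictly between $1+a$ and $2$.

**Theorem 3.** *Let $0<a<1$ and $\gamma=(1+3a)/(1+a)$.*

*(i) If $\alpha(k)=O(k^{-a})$ and the invariance principle holds, then $\rho(\varepsilon)=o(\varepsilon^{-\gamma})$.*

*(ii) For every positive function $\eta(\varepsilon)\to0$, there is a binary process with $\alpha(k)\le k^{-a}$ that satisfies the invariance principle and is $(\varepsilon,\eta(\varepsilon)\varepsilon^{-\gamma})$-hard for all large $\varepsilon$.*

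The next theorem covers absolutely summable autocorrelations, which imply $\mathrm{Var}[X_k]=O(k)$.

**Theorem 4.** *Let $h:\mathbb N\to[4,\infty)$ be nondecreasing, with $h(k)/k^b$ nonincreasing for some $b\in[0,1)$.*

*(i) If $\alpha(k)\le h(k)/k$ and $\mathrm{Var}[X_k]=O(k)$, then $\rho(\varepsilon)=O(\varepsilon^{-2}\ln^2h(\varepsilon))$.*

*(ii) There is a 3-wise independent binary process with $\alpha(k)\le h(k)/k$ that is $(\varepsilon,c\,\varepsilon^{-2}\ln^2h(\varepsilon))$-hard for infinitely many $\varepsilon$. The constant $c>0$ depends only on $b$.*

Taking $h$ to be a large constant shows that $o(1/k)$ cannot be replaced by $O(1/k)$ in Theorem 1. The exit time has a threshold of its own.

**Theorem 5.** *(i) If $\sum_k\alpha(k)<\infty$ and $\sigma_\infty^2=\sum_{k\in\mathbb Z}\mathrm{Cov}[G_0,G_k]$ is positive, then $\mathbb E[i^*]\sim\mu^2\varepsilon^2/\sigma_\infty^2$ as $\varepsilon\to\infty$.*

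*(ii) Let $g:\mathbb N\to(0,1]$ be nonincreasing with $\sum_kg(k)/k=\infty$. There is a 3-wise independent binary process with $\alpha(k)\le g(k)/k$ and $\mathbb E[i^*]=\infty$ for every $\varepsilon$.*

Sections 3.1 and 3.2 develop the tools for the upper bounds and for the examples. In the proofs of Theorem 1 and of all parts (i), we rescale so that $\mu=1$ and fix $\Gamma\ge1$ with $|G_i-1|\le\Gamma$. We will use the inequality $|\mathrm{Cov}[G_0,G_k]|\le4\Gamma^2\alpha(k)$ (Ibragimov, 1962).

### 3.1. Decomposing the Walk

Write $\|V\|=\sum_{i=1}^n|V_i-V_{i-1}|$.

**Lemma 1.** *Suppose that $Z=S+S'+V+E$ on $[0,n]$, where $|E_i|\le\varepsilon/2$. Suppose that each of $S$ and $S'$ is a random walk from 0 with iid, bounded, centred steps taken at deterministic times. Then*

$$N_n\le\nu+\nu'+3\|V\|/\varepsilon,$$

*where $\mathbb E[\nu]\le36\,\mathbb E[S_n^2]/\varepsilon^2$ and $\mathbb E[\nu^2]\le\mathbb E[\nu]+2\,\mathbb E[\nu]^2$. The same bounds hold for $\nu'$, with $S'$ in place of $S$.*

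*Proof.* Starting from time 0, mark each successive time at which $S$ is more than $\varepsilon/6$ away from its value at the previous mark. Let $\nu$ count the marks in $[1,n]$, and define $\nu'$ from $S'$ in the same way.

A nonlinear interval contains $p<q$ with $|Z_q-Z_p|>2\varepsilon$. So one of $S,S',V$ changes by more than $\varepsilon/3$ between $p$ and $q$. If it is $S$ or $S'$, then $(p,q]$ contains a mark of that walk. This proves the bound on $N_n$.

Orthogonality of martingale increments gives $(\varepsilon/6)^2\,\mathbb E[\nu]\le\mathbb E[S_n^2]$. The walk restarts afresh at each mark, so the conditional expected number of later marks is at most $\mathbb E[\nu]$. Hence $\mathbb E[\nu(\nu-1)]\le2\,\mathbb E[\nu]^2$. □

The following coupling is standard (Rio, 2017, Chapter 5).

**Lemma 2.** *Let $Y_1,Y_2,\dots$ be the increments of $Z$ over successive blocks of $\ell$ gaps, with at least $\ell'$ gaps between any two blocks. On an enlarged probability space there are iid $Y_j^*$, distributed as $Y_1$, with $\mathbb E|Y_j-Y_j^*|\le4\Gamma\ell\,\alpha(\ell')$.*

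*Proof.* Let $F$ be the distribution function of $Y_j$. Let $F_j$ be its conditional version, given the earlier blocks and the auxiliary randomness used so far. Using a fresh uniform variable to split atoms, write $Y_j=F_j^{-1}(U_j)$, where $U_j$ is uniform and independent of that past. Put $Y_j^*=F^{-1}(U_j)$. Then

$$\mathbb E|Y_j-Y_j^*|=\int_{-\Gamma\ell}^{\Gamma\ell}\mathbb E|F_j(t)-F(t)|\,dt\le2\Gamma\ell\cdot2\alpha(\ell').\qquad\square$$

**Lemma 3.** *Let $\varepsilon\ge4\Gamma$, $m=\lfloor\varepsilon/4\Gamma\rfloor$ and $\ell=2^dm$ for an integer $d\ge0$. If $\mathrm{Var}[X_L]\le vL$ for $L=m,2m,4m,\dots,\ell$, then*

$$\rho(\varepsilon)\le\frac{(36+12d^2)\,v}{\varepsilon^2}+\frac{12\Gamma\,\alpha(\ell)}{\varepsilon}.$$

*Proof.* Let $n$ be a multiple of $2\ell$, and put $Z^L_i=Z_{L\lfloor i/L\rfloor}$. Then

$$Z=Z^\ell+\sum_{L=m,2m,\dots,\ell/2}(Z^L-Z^{2L})+(Z-Z^m).$$

The last term is at most $\varepsilon/4$ in absolute value, and we put it in $E$.

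For the first term, apply Lemma 2 separately to the odd and to the even blocks of length $\ell$. This gives walks $S,S'$ with $\mathbb E[S_n^2]+\mathbb E[S_n'^2]\le vn$. The remainder has expected variation at most $4\Gamma n\,\alpha(\ell)$, and we put it in $V$.

On each aligned block of length $2L$, the sequence $Z^L-Z^{2L}$ is zero on the first half. On the second half it equals the increment $Y$ of $Z$ over the first half. Put this piece in $E$ if $|Y|\le\varepsilon/4d$, and in $V$ otherwise.

The $d$ levels add at most $\varepsilon/4$ to $|E_i|$. A piece placed in $V$ has variation at most $2|Y|\le8dY^2/\varepsilon$. So each level adds at most $4dvn/\varepsilon$ to $\mathbb E\|V\|$. Now apply Lemma 1, divide by $n$, and let $n\to\infty$. □

### 3.2. Pulse Processes

A *pulse* is a finite sequence $\varphi\in[-1,1]^L$, extended by zeros. Its autocorrelation is $A[\varphi](k)=\sum_i\varphi_i\varphi_{i+k}$. For even $L$, its *height* is the absolute difference between the sums of its two halves.

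Take countably many *types* $j$. Each has a pulse $\varphi^j$ of length $L_j$, a number of repetitions $M_j\ge1$, and a rate $\lambda_j\ge0$. Put $\Lambda_j=M_jL_j$, and assume that

$$\sum_j\lambda_j\Lambda_j\le1/8. \tag{3}$$

We build a process in three steps.

1. Independently for all $j$ and all intervals of $\Lambda_j$ consecutive integers, declare the interval a *candidate* of type $j$ with probability $2\lambda_j$. A candidate is *free* if it meets no other candidate that is at least as long. By a union bound and (3), a candidate of type $j$ is free with probability $f_j\ge1-\sum_{j'}4\lambda_{j'}\Lambda_{j'}\ge1/2$.
2. Keep each free candidate independently with probability $1/(2f_j)$. The kept intervals are disjoint, and one of type $j$ starts at a given site with probability exactly $\lambda_j$. Fill it with $M_j$ copies of $\varphi^j$, each multiplied by its own independent fair sign. Let $b_i$ be the value written at site $i$, with $b_i=0$ on uncovered sites.
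3. Using an independent uniform variable at each site, draw $\xi_i\in\{-1,1\}$ with conditional mean $b_i$. Set $G_i=2+\xi_i$.

The whole construction is a shift-equivariant function of iid variables, so it is stationary and ergodic. The law of $\xi$ is invariant under a global change of sign, so the process is binary.

**Lemma 4.** *Every pulse process has the following properties.*

*(a) For $k\ge1$, $\mathrm{Cov}[G_0,G_k]=\sum_j\lambda_jM_jA[\varphi^j](k)$. If all these covariances vanish, the gaps are 3-wise independent.*

*(b) $\alpha(k)\le6\sum_{j:\,\Lambda_j\ge k/4}\lambda_j\Lambda_j$.*

*(c) If $\lambda_j>0$, and $\varphi^j$ has even length at most $192\varepsilon^2$ and height at least $48\varepsilon$, then the process is $(\varepsilon,\lambda_jM_j/4)$-hard.*

*Proof.* (a) We have $\mathbb E[\xi_0\xi_k]=\mathbb E[b_0b_k]$. Distinct copies have independent signs, so only pairs of sites in the same copy contribute. Odd moments vanish by symmetry. Variables with values $\pm1$ are 3-wise independent if all products of one, two or three distinct ones have mean zero.

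(b) Let $o=\lfloor k/2\rfloor$. Call a candidate *left* if its first site is at most $o$, and *right* otherwise. Build $\xi^-$ from the left candidates alone and $\xi^+$ from the right candidates alone, reusing the same coins, signs and uniform variables. Then $(\xi_i^-)_{i\le0}$ and $(\xi_i^+)_{i\ge k}$ are independent.

The value $\xi_i$ involves only the candidates $I\ni i$, and the candidates $I'$ that meet such an $I$ and have $|I'|\ge|I|$. Three situations can make it differ from its one-sided version.

- If $i\le0$ and $I'$ is right, then $I$ covers $[0,o+1]$.
- If $i\ge k$ and $I$ is left, then $I$ covers $[o,k]$.
- If $i\ge k$, $I$ is right and $I'$ is left, then $I'$ contains $o$ and $I\cup I'$ covers $[o,k]$.

In each case, a candidate of length at least $k/4$ contains $o$. This has probability at most $P=2\sum_{\Lambda_j\ge k/4}\lambda_j\Lambda_j$. Replacing $\xi$ by $\xi^\pm$ in the three probabilities that define $\alpha(k)$ gives $\alpha(k)\le3P$.

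(c) Condition on the kept intervals and their types. Let $K$ be the number of copies of $\varphi^j$ inside $[1,n]$. By the ergodic theorem, $K/n\to\lambda_jM_j$ almost surely and in mean.

Write $L=L_j$, and let $H$ be the height. For a copy on the sites $p+1,\dots,p+L$, put

$$\Delta=X_{p+L}-2X_{p+L/2}+X_p.$$

These $K$ variables are conditionally independent. Given also the sign of its copy, $\Delta$ has mean $\pm H$ and variance at most $L$. For any real $z$, one of $\pm H$ is at least $48\varepsilon$ away from $z$. Chebyshev's inequality therefore gives

$$\Pr(|\Delta-z|\le24\varepsilon)\le\frac12+\frac12\cdot\frac{192}{24^2}=\frac23. \tag{4}$$

For the triple $(p,\,p+L/2,\,p+L)$, the left side of (1) is at least $|\Delta|/6$. Taking $z=0$ in (4), each copy gives a nonlinear interval with probability at least $1/3$. Hence $\rho(\varepsilon)\ge\lambda_jM_j/3$.

Now fix a function $f$, and suppose that it has error at most $\varepsilon$ for two key sequences $x,x'$ with gaps in $\{1,3\}$. Their rank functions differ by at most $2\varepsilon$. Evaluating them at $x_i+1$ shows that $x'_{i-2\varepsilon}\le x_i$ for $i\ge2\varepsilon$. So $x_i'\le x_i+6\varepsilon$, which also holds trivially for $i<2\varepsilon$.

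By symmetry $|x_i-x_i'|\le6\varepsilon$, and so corresponding values of $\Delta$ differ by at most $24\varepsilon$. By (4), $f$ succeeds with conditional probability at most $(2/3)^K$. Since $\log_2(3/2)>1/4$, a union bound over $2^{\lambda_jM_jn/4}$ functions completes the proof. □

Let $u_j$ be the pulse of $2^j$ ones. For $j\ge1$, let $v_j$ be the *Haar pulse*, made of $2^{j-1}$ ones followed by $2^{j-1}$ minus ones. Its height is $2^j$.

**Lemma 5.** *A pulse process whose type $j\ge1$ has pulse $v_j$ satisfies the CLT. If $\lambda_j=o(4^{-j})$, it satisfies the invariance principle.*

*Proof.* On covered sites $\xi_i=b_i$. The uncovered sites carry independent fair signs and have almost sure density $1-\sum_j\lambda_j\Lambda_j>0$. Conditioning on the kept intervals, Donsker's theorem shows that their contribution to $Z$ satisfies the invariance principle.

Complete copies of $v_j$ sum to zero. So $|b_1+\dots+b_t|$ is at most half the total length of the copies that contain the sites $1$ and $t$. This bound is tight in $t$ by stationarity, which gives the CLT.

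Next, fix $\theta>0$. The probability that a kept interval of a type with $2^j>\theta\sqrt n$ meets $[1,n]$ is at most

$$\sum_{2^j>\theta\sqrt n}\lambda_j(n+\Lambda_j).$$

This tends to zero by (3) and the assumption $\lambda_j=o(4^{-j})$. Outside this event, $\max_{t\le n}|b_1+\dots+b_t|\le\theta\sqrt n$. □

### 3.3. Proof of Theorem 1

Fix an integer $K$, let $n=K\varepsilon^2$, and let $\varepsilon\to\infty$.

*Convergence and uniform integrability.* For each fixed $\theta>0$ we have $\varepsilon\,\alpha(\lceil\theta\varepsilon\rceil)\to0$. By a diagonal argument, there are integers $\ell,\ell'\to\infty$ with

$$\ell'=o(\ell),\qquad\ell=o(\varepsilon),\qquad\varepsilon\,\alpha(\ell')\to0.$$

Cut the gaps into alternating long and short blocks, of lengths $\ell$ and $\ell'$. Apply Lemma 2 to each kind. This gives $Z=S+S'+V+E$, where $S$ comes from the long blocks, $S'$ from the short blocks, and $E$ from the incomplete block. We have

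$$\mathbb E[S_n'^2]=O(n\ell'/\ell)=o(\varepsilon^2),\qquad\mathbb E\|V\|\le4\Gamma n\,\alpha(\ell')=o(\varepsilon),\qquad|E_i|\le\Gamma\ell=o(\varepsilon).$$

The walk $S$ takes one step every $\ell+\ell'$ sites. Its steps are bounded by $\Gamma\ell=o(\varepsilon)$ and have variance $(\sigma_\infty^2+o(1))\ell$. Apply Donsker's theorem for triangular arrays to $S$ (Billingsley, 1999) and Kolmogorov's inequality to $S'$. For a standard Brownian motion $B$, we get

$$Z_{\lfloor t\varepsilon^2\rfloor}/\varepsilon\ \Rightarrow\ z(t):=\sigma_\infty B_t\qquad(0\le t\le K). \tag{5}$$

By Lemma 1, $N_n$ is at most the sum of a variable bounded in $L^2$ and a variable that tends to zero in $L^1$. Hence $N_n$ is uniformly integrable as $\varepsilon\to\infty$.

*Comparison with the Brownian count.* By Skorokhod's representation, we may assume that (5) holds almost surely and uniformly in $t$.

For $c>0$, cut the path $z$ greedily into maximal intervals on which it is within $c$ of an affine function. On each of them, the least error is exactly $c$. Let $\nu_c$ be the number of cuts in $(0,K]$. We claim that, for $c<1<c'$,

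$$\nu_{c'}\le\liminf N_n\le\limsup N_n\le\nu_c. \tag{6}$$

For any fixed $\theta>0$, the prefactor in (1) is $1+O(1/\varepsilon)$, uniformly over triples with $r-p\ge\theta\varepsilon^2$.

Each complete greedy interval at level $c'$ contains three times at which $z$ deviates from its chord by $2c'>2$. After scaling and rounding, these satisfy (1) for large $\varepsilon$. This proves the first inequality.

Conversely, if a triple satisfies (1), then $Z$ oscillates by more than $2\varepsilon$ on $[p,r]$. By uniform continuity of $z$, this forces $r-p\ge\theta\varepsilon^2$ for some $\theta>0$ that depends only on the path. For large $\varepsilon$, the path $z$ then deviates from the corresponding chord by more than $2c$. So a cut at level $c$ lies strictly between $p/\varepsilon^2$ and $r/\varepsilon^2$. This proves the last inequality.

*Conclusion.* Fatou's lemma, uniform integrability, (2) and (6) give

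$$\frac{\mathbb E[\nu_{c'}]}K\le\liminf\varepsilon^2\rho(\varepsilon)\le\limsup\varepsilon^2\rho(\varepsilon)\le\frac{\mathbb E[\nu_c]+1}K.$$

By the strong Markov property and scaling, the cuts at level $c$ form a renewal process with mean spacing $\kappa c^2/\sigma_\infty^2$. Let $K\to\infty$, and then let $c,c'\to1$. □

### 3.4. Proof of Theorem 2

(i) The covariance inequality gives $\mathrm{Var}[X_m]/m=O(m^{1-a})$. Lemma 3 with $d=0$ yields $\rho(\varepsilon)=O(\varepsilon^{-1-a})$.

(ii) For $j\ge1$, use the pulse $v_j$ with $M_j=1$ and $\lambda_j=\delta2^{-(1+a)j}$. Then $\lambda_j\Lambda_j=\delta\Lambda_j^{-a}$. For small $\delta>0$, condition (3) holds and Lemma 4(b) gives $\alpha(k)\le k^{-a}$. Lemma 5 gives the CLT.

Given $\varepsilon$, choose $j$ with $48\varepsilon\le2^j<96\varepsilon$. By Lemma 4(c), the process is hard at the rate $\lambda_j/4=\Omega(\varepsilon^{-1-a})$. □

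### 3.5. Proof of Theorem 3

(i) Let $q_L$ be the probability that $[0,L]$ is nonlinear. It is nondecreasing in $L$, and it vanishes for $L\le2\varepsilon$.

Fix $\theta>0$. The probability that a Brownian motion leaves a fixed neighbourhood of the origin by time $\beta$ is $o(\beta)$ as $\beta\to0$. So, by the invariance principle, we can fix $\beta>0$ such that, for all large $\varepsilon$,

$$q_W\le\min\{1/2,\theta\beta\},$$

where $W$ is the power of two in $(\beta\varepsilon^2/2,\beta\varepsilon^2]$.

Let $L\le W/2$ be a power of two, and consider the intervals $[2iL,(2i+1)L]$ for $0\le i<W/2L$. With probability at least $1-q_W\ge1/2$, they are all linear. By mixing, the probability that a given one is the first nonlinear one is therefore at least $q_L/2-\alpha(L)$.

These events are disjoint, and each makes $[0,W]$ nonlinear. Hence $(W/2L)(q_L/2-\alpha(L))\le q_W$, and so

$$q_L\le2\alpha(L)+8\theta L/\varepsilon^2. \tag{7}$$

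This bound also holds for $L=W$.

Now divide the indices into intervals of length $W$, and repeatedly halve every nonlinear interval. Each halving adds one segment. Thus, with $L$ ranging over powers of two,

$$\rho(\varepsilon)\le\frac1W+\sum_{2\varepsilon<L\le W}\frac{q_L}L.$$

Let $\ell$ be a power of two within a factor 2 of $(\varepsilon^2/\theta)^{1/(1+a)}$. For large $\varepsilon$ we have $2\varepsilon<\ell<W$. By monotonicity and (7), the terms with $L\le\ell$ sum to at most

$$q_\ell/\varepsilon\le C\,\theta^{a/(1+a)}\,\varepsilon^{-\gamma},$$

where $C$ does not depend on $\theta$. By (7) again, the other terms and $1/W$ sum to $O(\varepsilon^{-2}\log\varepsilon)$ for fixed $\theta$. Since $\gamma<2$ and $\theta$ is arbitrary, $\rho(\varepsilon)=o(\varepsilon^{-\gamma})$.

(ii) We group the Haar pulses into bursts, so that a typical stretch of $\varepsilon^2$ keys meets no pulse of height comparable to $\varepsilon$.

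Choose nondecreasing integers $w_j\ge0$ that tend to infinity so slowly that

$$2^{aw_j}\sup\{\eta(\varepsilon):\varepsilon>2^j/96\}\to0.$$

For $j\ge1$, use the pulse $v_j$ with

$$\Lambda_j=2^{\lceil2j/(1+a)\rceil+w_j},\qquad M_j=\Lambda_j/2^j,\qquad\lambda_j=\delta\Lambda_j^{-1-a}.$$

The lengths $\Lambda_j$ are distinct powers of two, and $\lambda_j\Lambda_j=\delta\Lambda_j^{-a}$. So for small $\delta$, condition (3) holds and $\alpha(k)\le k^{-a}$. Since $\lambda_j\le\delta4^{-j}2^{-w_j}$, Lemma 5 gives the invariance principle.

For $48\varepsilon\le2^j<96\varepsilon$, Lemma 4(c) gives hardness at the rate

$$\frac{\lambda_jM_j}4=\frac{\delta\Lambda_j^{-a}}{4\cdot2^j}=\Omega\bigl(2^{-aw_j}\varepsilon^{-\gamma}\bigr).$$

This exceeds $\eta(\varepsilon)\varepsilon^{-\gamma}$ for all large $\varepsilon$. □

### 3.6. Proof of Theorem 4

(i) In Lemma 3, take the least $d$ with $\ell\ge\varepsilon\,h(\varepsilon)^{1/(1-b)}$. Then $d=O(\ln h(\varepsilon))$, and

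$$\varepsilon\,\alpha(\ell)\le\varepsilon h(\ell)/\ell\le h(\varepsilon)(\ell/\varepsilon)^{b-1}\le1.$$

Since $v=O(1)$, the claim follows.

(ii) We need tall pulses whose autocorrelations cancel exactly, without slowing the mixing. Put $C_j=4^{-j}A[u_j]$. The parallelogram law gives $A[u_j]+A[v_j]=4A[u_{j-1}]$, that is,

$$4^{-j}A[v_j]=C_{j-1}-C_j. \tag{8}$$

For $k\ge1$ we have $C_0(k)=0$ and $C_j(k)\to0$. So Haar pulses at rates proportional to $4^{-j}$ produce uncorrelated gaps. We now replace $d$ consecutive levels of this telescoping sum by just two pulses, one of which is tall.

*The two pulses.* Let $R=2^d\ge2$. Let $\psi$ be the pulse of length $R$ with entries $1/(17t)$, where $t$ ranges over the half-odd integers with $|t|<R/2$. Write hats for Fourier transforms, and put

$$F(\omega)=\frac{|\hat u_d(\omega)|^2}{R^2}=\frac{\sin^2(R\omega/2)}{R^2\sin^2(\omega/2)}.$$

We claim that $|\hat\psi|^2\le1-F$. For $0<\omega\le\pi$,

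$$17|\hat\psi(\omega)|=2\Bigl|\sum_{0<t<R/2}\frac{\sin t\omega}t\Bigr|\le\min\{R\omega,12\}.$$

The first bound uses $|\sin x|\le|x|$. For the second, the terms with $t\le1/\omega$ total at most $1+\pi/2$. The remaining terms total at most $\pi$ in absolute value by Abel summation, because sums of consecutive values $\sin t\omega$ are bounded by $\pi/\omega$.

If $\omega\le\pi/R$, then

$$1-F(\omega)=\frac2{R^2}\sum_{p,q=1}^R\sin^2\frac{(p-q)\omega}2\ge\frac{(R^2-1)\omega^2}{3\pi^2}\ge\frac{R^2\omega^2}{4\pi^2}.$$

If $\omega\ge\pi/R$, then $F(\omega)\le(R\sin(\pi/2R))^{-2}\le1/2$. As $17^2>2\cdot12^2$ and $17^2>4\pi^2$, the claim holds in both cases.

Thus $1-F-|\hat\psi|^2$ is a nonnegative even trigonometric polynomial of degree less than $R$. By the Fejér–Riesz theorem, it equals $|\hat\chi|^2$ for a real sequence $\chi$ of length $R$. Parseval's identity gives $\sum_i\chi_i^2\le1$, so $\chi$ is a pulse.

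Let $T=2^j$, and obtain $\psi^*,\chi^*$ from $\psi,\chi$ by repeating every entry $T$ times. Up to a phase, this operation turns a transform $\hat\varphi(\omega)$ into $\hat u_j(\omega)\hat\varphi(T\omega)$. It also turns $u_d$ into $u_{j+d}$. Therefore

$$4^{-j}\bigl(A[\psi^*]+A[\chi^*]\bigr)=C_j-C_{j+d}. \tag{9}$$

Both pulses have length $RT$. The height of $\psi^*$ is

$$\frac{2T}{17}\sum_{0<t<R/2}\frac1t\ge\frac{T\ln R}9.$$

*The process.* For $T=2^j$, let $R=2^d$ be the largest power of two with $R^2\le h(T)$. Then $R\ge2$ and $R=o(T)$. Choose an infinite sequence of exponents $j\ge1$ that is so sparse that the ranges $(j,j+d]$ are disjoint and $\sum R/T\le1$.

For each chosen $j$, use the pulses $\psi^*$ and $\chi^*$, both at rate $\delta4^{-j}$. For each $j'\ge1$ outside the ranges, use $v_{j'}$ at rate $\delta4^{-j'}$. Every type has one repetition.

The left side of (3) is at most $3\delta$. By (8) and (9), the covariances in Lemma 4(a) telescope to zero. So the gaps are 3-wise independent.

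Each length $\Lambda$ is a power of two and belongs to at most two types. Each type satisfies $\lambda\Lambda\le\delta h(\Lambda)/\Lambda$. For $\psi^*$ and $\chi^*$, this is because $\lambda\Lambda=\delta R^2/\Lambda$ and $R^2\le h(T)\le h(\Lambda)$. By the assumptions on $h$, Lemma 4(b) bounds $\alpha(k)$ by a geometric series whose sum is $O_b(\delta\,h(k)/k)$. A small $\delta$, depending only on $b$, gives both (3) and $\alpha(k)\le h(k)/k$.

For each large chosen $j$, put $\varepsilon=\lfloor T\ln R/432\rfloor$. Then $\psi^*$ has height at least $48\varepsilon$ and length $RT\le192\varepsilon^2$. Lemma 4(c) gives hardness at the rate

$$\frac\delta{4T^2}=\Omega\Bigl(\frac{\delta\ln^2R}{\varepsilon^2}\Bigr).$$

Finally, $h(\varepsilon)\le h(RT)\le R\,h(T)<4R^3\le R^5$, so $\ln R\ge\frac15\ln h(\varepsilon)$. □

### 3.7. Proof of Theorem 5

(i) A nonincreasing summable sequence is $o(1/k)$. The covariances are absolutely summable, so $\mathrm{Var}[X_k]/k\to\sigma_\infty^2$. Thus (5) holds for every $K$, and $i^*/\varepsilon^2$ converges in law to the exit time of $\sigma_\infty B$ from $[-1,1]$. That time has mean $1/\sigma_\infty^2$. It remains to prove uniform integrability.

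Let $p(t)$ be the probability that $Z$ oscillates by at most $2\varepsilon$ on $[0,t]$. Then $\Pr(i^*>t)\le p(t)$. Considering the intervals $[0,t]$ and $[2t,3t]$ gives

$$p(3t)\le p(t)^2+\alpha(t).$$

By (5), we can fix $K$ such that $p(K\varepsilon^2)\le1/6$ for large $\varepsilon$. With $t_j=3^jK\varepsilon^2$, we get

$$t_{j+1}\,p(t_{j+1})\le\tfrac12\,t_j\,p(t_j)+3t_j\,\alpha(t_j).$$

Moreover, $\sum_jt_j\alpha(t_j)=O(\sum_k\alpha(k))=O(1)$. Iterating the recursion, for every $J\ge0$,

$$\sum_{t\ge t_J}\Pr(i^*>t)\le2\sum_{j\ge J}t_j\,p(t_j)\le4\cdot2^{-J}K\varepsilon^2+O(1).$$

This is the required uniform integrability.

(ii) For a pulse $\varphi$, put $\tilde\varphi_i=(-1)^i\varphi_i$, so that $A[\tilde\varphi](k)=(-1)^kA[\varphi](k)$. Let $w_j=\delta\,g(2^{j+2})$. For $j\ge1$, use $\tilde v_j$ at rate $w_j4^{-j}$ and $\tilde u_j$ at rate $(w_j-w_{j+1})4^{-j}$, each with one repetition.

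By (8), the covariance at lag $k\ge1$ is

$$(-1)^k\sum_{j\ge1}\bigl(w_jC_{j-1}(k)-w_{j+1}C_j(k)\bigr)=0.$$

For small $\delta$, condition (3) holds and Lemma 4(b) gives

$$\alpha(k)\le12\sum_{2^j\ge k/4}w_j2^{-j}\le g(k)/k.$$

With probability at least $2^{j-1}w_j4^{-j}$, the sites $1,\dots,2^{j-1}$ lie in a single copy of $\tilde v_j$. Consecutive entries of this pulse sum to at most 2 in absolute value, and $\mu=2$. So on this event $|Z_i|\le1$ for all $i\le2^{j-1}$, and $i^*>2^{j-1}$.

These events are disjoint for different $j$. Hence $\mathbb E[i^*]\ge\sum_jw_j/4$, which diverges by Cauchy condensation. □

## 4. Some Implications

With pages of $B$ keys and $\varepsilon=\Theta(B)$, the PGM-index uses $\Theta(s_n)$ words and answers queries in $O(\log_Bn)$ I/Os (Ferragina & Vinciguerra, 2020). By Theorem 4(i), its $O(n/B^2)$ space bound remains valid, as $n\to\infty$, for bounded stationary gaps with $\alpha(k)=O(1/k)$ and $\mathrm{Var}[X_k]=O(k)$.

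If no mixing rate is assumed, the advantage over the $\Theta(n/B)$ words of a B⁺-tree need not be polynomial in $B$.

**Corollary 1.** *There are $c>0$ and a strongly mixing binary process that satisfies the invariance principle and is $(\varepsilon,\,c/(\varepsilon\ln^2\varepsilon))$-hard for every $\varepsilon\ge2$.*

*Proof.* Use the pulses $v_j$ with $M_j=4^j$ and $\lambda_j=1/(16j^28^j)$. Then $\lambda_j\Lambda_j=1/(16j^2)$, so (3) holds and $\alpha(k)\to0$ by Lemma 4(b). Lemma 5 gives the invariance principle. Apply Lemma 4(c) with $48\varepsilon\le2^j<96\varepsilon$. □

Under dependence, the first segment of a stream is a poor guide to the size of the index, in both directions. In Corollary 1, $i^*/\varepsilon^2$ has a Brownian limit law, as it does for iid gaps. Yet the average segment covers only $O(\varepsilon\log^2\varepsilon)$ keys.

Conversely, take $g(k)=1/\ln(k+2)$ in Theorem 5(ii). The mean exit time is infinite, while Theorem 1 shows that the segment density is asymptotically the same as for iid gaps.

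## 5. Conclusions

For bounded stationary gaps, the quadratic law for learned indexes has a threshold at the mixing rate $1/k$. For polynomially slower rates, we found the exact worst-case order under each of three natural assumptions: the CLT, the invariance principle, and linear growth of the variance. In the last case, the matching example works along an infinite sequence of error bounds.

Two questions remain. First, apart from Theorem 3(i), our upper bounds use the boundedness of the gaps, and for unbounded gaps the threshold should also depend on their tail. Second, the upper bounds count segments, whereas the lower bounds for arbitrary models count bits. We have not shown that a constant number of bits per segment suffices for dependent gaps.
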